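# Entanglement Allocation Can Require Exponentially Many Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

How many past requests does it take to choose an encoding of one bit when the detector has more than two outcomes? For binary detectors the answer is at most linear in the number of qubits. We show that in general it can be exponential. Consider $d$ qubits, entanglement depth $k$ and projective detectors with at most $L$ outcomes, and put $r=\min\{k,\lfloor\log_2L\rfloor\}$. Once $r$ exceeds an absolute constant, the minimax excess error after $m$ requests, for the worst menu of detectors, is $\min\{1,\sqrt{d2^r/m}\}$ up to factors $2^{O(\sqrt{r\log r})}$ and $\sqrt{\log d}$. Hence polynomially many requests suffice for every menu exactly when $r=O(\log d)$. A superpolynomial bound persists at constant accuracy when each request asks only for a list of commuting $X$- and $Z$-type parities. Some such menus, in which different requests do not commute, need $(d/k)\,2^{\Omega((k/\log k)^{1/4})}$ requests. Both lower bounds allow randomized learners, mixed codewords and optimal decoders.

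## 1 Introduction

An encoder must store a bit before it knows which measurement will be used to read it. It has a log of earlier requests and wants an encoding that is nearly optimal for the next one. Roll (2026) introduced this problem for requests that each return a single Pauli parity. He found sharp learning laws for paths and biclique regions and left general measurements open. In all of his families, the number of requests needed at fixed accuracy grows at most linearly with the memory.

A small example suggests why richer reports behave differently. Take a $d$-qubit state whose amplitudes are all $\pm2^{-d/2}$, and store the bit by applying $Z$ to the first qubit. Let the detector measure $X$ on the first two qubits and $Z$ on the rest. The $Z$ outcomes select four amplitudes. If their signs multiply to $+1$, the $X$ outcomes are deterministic and reveal the bit. If they multiply to $-1$, the outcomes are uniform and reveal nothing. Success therefore depends on a table of $2^d$ signs, and different requests can inspect different parts of it.

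We show that a workload can force the encoder to learn almost that many signs. This determines the worst-case learning law up to lower-order factors (Theorem 1). Exponential cost requires both large entangled groups and long reports. It already appears, in stretched form and at constant accuracy, for detectors that report several parities at once (Theorem 2).

A large state space is not enough to prove this. The encoder stores only one bit and may ignore the table, for instance by copying the bit onto a few easily read qubits. The main step is to build workloads on which every such shortcut is suboptimal.

## 2 The memory and a many-outcome detector

We follow the access model of Roll (2026). The encoder receives a copy $G$ of a uniform target bit, flipped with probability $h<1/2$, and prepares a $d$-qubit state $\tau_G$. Put $D=1-2h$. A code $\tau=(\tau_0,\tau_1)$ has *depth $k$* if each codeword is a mixture of states that are products over blocks of at most $k$ qubits.

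A *menu* is a finite list of projective measurements $\{E_{t,y}\}_y$, indexed by requests $t$. Request $t$ arrives with probability $\pi_t$, and the decoder sees $t$ and the report $y$. Its optimal error is

$$
R_\pi(\tau)=\frac12-\frac D2\sum_t\pi_tc_t(\tau),\qquad
c_t(\tau)=\frac12\sum_y\bigl|\operatorname{Tr}E_{t,y}(\tau_0-\tau_1)\bigr|. \tag{1}
$$

We call $c_t$ the *contrast*. It is convex in $\tau$, so some optimal code is pure.

A *syndrome request* measures a list of commuting Pauli operators and reports all their signs. It is *CSS* if each operator is of $X$-type or $Z$-type. Different requests in a menu need not commute.

A learner knows the menu, sees $m\ge1$ independent requests drawn from $\pi$, and returns a depth-$k$ code. With $R^*_{\pi,k}$ the best depth-$k$ error, the minimax excess of a menu $\mathcal M$ is

$$
\mathfrak M_m(\mathcal M,k)=\inf_{\widehat\tau}\sup_\pi\mathbb E\bigl[R_\pi(\widehat\tau)-R^*_{\pi,k}\bigr].
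$$

Let $\mathfrak M_m(d,k,L)$ be its supremum over $d$-qubit menus with at most $L$ outcomes per request. The letters $c$ and $C$ without subscripts denote positive absolute constants that may change between occurrences.

## 3 How many requests can a detector demand?

**Theorem 1 (Worst-case learning law).** *Let $1\le k\le d$, $L\ge2$ and $r=\min\{k,\lfloor\log_2L\rfloor\}$. For all $m\ge1$,*

$$
\mathfrak M_m(d,k,L)\le CD\min\Bigl\{1,\sqrt{d\,2^r\log(2d)/m}\Bigr\}. \tag{2}
$$

*If $r$ exceeds an absolute constant, then for all $m\ge1$,*

$$
\mathfrak M_m(d,k,L)\ge D\,2^{-C\sqrt{r\log r}}\min\Bigl\{1,\sqrt{d\,2^r/m}\Bigr\}. \tag{3}
$$

*For each $a\in(0,1)$ and all $r$ large enough in terms of $a$, also*

$$
\mathfrak M_m(d,k,L)\ge D\,r^{-C/a}\min\Bigl\{1,\sqrt{d\,2^{(1-a)r}/m}\Bigr\}. \tag{4}
$$

With unrestricted depth and reports, Eq. (4) says that inverse-polynomial accuracy can require $2^{(1-a)d}$ requests. A classical $d$-bit memory has only $4^d$ deterministic codes, so its excess is $O(D\sqrt{d/m})$ for every menu.

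The detectors behind Eqs. (3) and (4) are not all Pauli measurements, and the accuracy shrinks with $r$. The next theorem removes both features at the price of a smaller exponent.

**Theorem 2 (Parity lists at constant accuracy).** *Let $d\ge k$, with $k$ above an absolute constant. There is a menu $\mathcal M$ of CSS syndrome requests, each acting on at most $k$ qubits, such that*

$$
\mathfrak M_m(\mathcal M,k)\ge cD\qquad\text{whenever}\qquad m\le\frac dk\,2^{c(k/\log k)^{1/4}}.
$$

In both theorems the lower bounds remain valid if the learner may use unlimited depth while its comparator has depth $k$.

## 4 Where do the extra choices come from?

**Lines carry independent parities.** Index amplitudes by a vector space over a field with $Q$ elements. Polynomial interpolation lets us prescribe one sign for each of exponentially many directions. On every line in that direction, the $Q$ amplitude signs multiply to the prescribed value (Lemma 1).

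**Interference is sensitive to these parities.** Measuring a line in its Fourier basis adds its $Q$ signs, and their product determines the sum modulo four. Moments of order below $Q$ cannot see this. Absolute values and entropies can, because they are singular at zero, and the effect is only polynomially small in $Q$ (Lemma 2). A random code with rate between the two resulting information rates turns it into a constant effect (Lemma 4).

**The workload can fix the form of the code.** Frequent requests hold both codewords near a reference state. A rarer request rewards small, opposite displacements with a flat sign pattern, and it rewards all sign patterns equally to leading order. The remaining requests then choose the pattern. Lemma 3 proves this for an optimum over all codes, which reduces the physical problem to a problem about sign tables.

## 5 Consequences of the learning law

**Corollary 1 (Threshold for polynomial learning).** *Let $k$ and $L$ be functions of $d$. Excess $D\varepsilon$ is attainable on every menu with a number of requests polynomial in $d$ and $1/\varepsilon$ if and only if $\min\{k,\log L\}=O(\log d)$.*

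*Proof.* Sufficiency is Eq. (2). Conversely, suppose $(d/\varepsilon)^A$ requests suffice. By Eq. (3), $d2^r$ requests do not suffice for $\varepsilon=2^{-1-C\sqrt{r\log r}}$. Hence $r\le A(\log_2d+1+C\sqrt{r\log r})$, so $r=O(\log d)$. ∎

For independent commuting CSS parities, Roll's optimal codes are stabilizer projectors. No comparably small catalogue serves all syndrome workloads.

**Corollary 2 (No small catalogue).** *Take $k=d$ large in Theorem 2. A finite family of codes that comes within $cD$ of the optimum on every workload has at least $\exp\bigl(2^{c(d/\log d)^{1/4}}\bigr)$ members.*

*Proof.* Empirical maximization over $N$ codes has expected excess $O(D\sqrt{\log(2N)/m})$ relative to the best of them. Compare this with Theorem 2 and decrease $c$. ∎

## 6 Related work and implications

The model and the earlier lower bounds are due to Roll (2026). Linear sample bounds for two-outcome measurements go back to Aaronson (2007), and Cheng, Hsieh and Yeh (2016) derive such bounds from matrix concentration. Our upper bound combines that method with standard contraction and covering arguments. The lower bounds are the contribution of this paper.

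At unrestricted depth, the optimal mean contrast is the trace-norm contraction coefficient of a measurement channel. Delsol et al. (2025) show that such coefficients are NP-hard to approximate for general channels. Our obstruction is statistical and applies to learners with unlimited computation.

Low-degree extensions were stored in quantum states and read along lines by Raz (2005) and Aaronson (2018). Recent protocols disclose a secret conditionally on an arbitrary Boolean function, using linear entanglement (Bogner, 2026) or polynomial randomness and quantum communication (arXiv:2612.12420). Lemma 4 is close to these in spirit. We need a version with pure sign states and fixed CSS measurements, and we prove it directly. Its coding step is the wiretap and soft-covering argument of Wyner (1975) and Han and Verdú (1993). Appendix E also uses the Maiorana–McFarland construction of bent functions (McFarland, 1973). Such constructions show that particular encodings exist. A learning lower bound must also exclude all competing encodings, which is the role of Lemma 3.

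Linear sample cost is thus a property of short reports or small groups, and it does not follow from storing a single bit. Our results concern worst-case menus, and the constant accuracy in Theorem 2 is very small. We do not know whether constant accuracy can require $2^{\Omega(d)}$ requests, or whether syndrome requests attain Eq. (3).

## References

- S. Aaronson. The learnability of quantum states. *Proc. R. Soc. A* 463, 2007.
- S. Aaronson. PDQP/qpoly = ALL. arXiv:1805.08577, 2018.
- K. Bogner. Linear entanglement suffices for $f$-routing. arXiv:2611.30947, 2026.
- H.-C. Cheng, M.-H. Hsieh and P.-C. Yeh. The learnability of unknown quantum measurements. *Quantum Inf. Comput.* 16, 2016.
- *Conditional disclosure of secrets with polynomial randomness and quantum communication.* arXiv:2612.12420, 2026.
- I. Delsol, O. Fawzi, J. Kochanowski and A. Ramachandran. Computational aspects of the trace norm contraction coefficient. arXiv:2507.16737, 2025.
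- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39, 1993.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- R. L. McFarland. A family of difference sets in non-cyclic groups. *J. Combin. Theory A* 15, 1973.
- R. Raz. Quantum information and the PCP theorem. *FOCS*, 2005.
- N. Roll. The sample complexity of quantum entanglement allocation. arXiv:2609.10141, 2026.
- S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Math.* 58, 1976.
- J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
- A. D. Wyner. The wire-tap channel. *Bell Syst. Tech. J.* 54, 1975.

---

*Appendix guide.* Appendix A proves Eq. (2). Appendices B and C give the tools shared by both lower bounds. Appendix D proves Eqs. (3) and (4), and Appendix E proves Theorem 2.

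## A Upper bounds

The learner maximizes empirical mean contrast over pure depth-$k$ codes. By symmetrization, its expected excess is at most $D\mathcal R$, where

$$
\mathcal R=\mathbb E\sup_\tau\frac1m\sum_{i=1}^m\epsilon_ic_{t_i}(\tau)
$$

and the $\epsilon_i$ are independent uniform signs. Excess never exceeds $D/2$.

**Short reports.** The contrast is a $(\sqrt L/2)$-Lipschitz function of the vector $(\operatorname{Tr}E_{t,y}(\tau_0-\tau_1))_y$ in Euclidean norm. The vector contraction inequality (Maurer, 2016) replaces it by an independently signed sum of coordinates, at a cost of $\sqrt2$ times the Lipschitz constant. Since $\|\tau_0-\tau_1\|_1\le2$,

$$
\mathcal R\le\frac{\sqrt{2L}}m\,\mathbb E\Bigl\|\sum_{i,y}\epsilon_{iy}E_{t_i,y}\Bigr\|.
$$

Hermitian $N\times N$ matrices satisfy $\mathbb E\|\sum_j\epsilon_jA_j\|\le(2\|\sum_jA_j^2\|\ln 2N)^{1/2}$ (Tropp, 2015). Here $\sum_{i,y}E_{t_i,y}^2=mI$, so $\mathcal R\le C\sqrt{Ld/m}$.

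**Small groups.** There are at most $d^d$ partitions. The unit vectors of a $j$-qubit block have a $\delta/(2d)$-net of size $(5d/\delta)^{2^{j+1}}$ for $\delta\le1$. Rounding every block of both codewords changes each contrast by at most $\delta$. The block dimensions sum to at most $d2^k/k$, so the contrast vectors have a uniform $\delta$-cover of logarithmic size at most $C(d2^k/k)\ln(5d/\delta)$. Dudley's entropy integral gives $\mathcal R\le C\sqrt{d2^k\log(2d)/(km)}$.

The smaller of the two bounds proves Eq. (2). ∎

## B Parities along lines

Let $\mathbb F$ be the field with $Q=2^w\ge8$ elements. Identify $\mathcal X=\mathbb F\times\mathbb F^n$ additively with $\mathbb F_2^{(n+1)w}$. For $t\in\mathbb F^n$, the *lines in direction $t$* are the $Q^n$ cosets of the subspace $W_t=\{(\lambda,\lambda t):\lambda\in\mathbb F\}$.

**Lemma 1.** *Let $H\subseteq\mathbb F$ satisfy $n(|H|-1)\le Q-1$. For every $\sigma:H^n\to\{\pm1\}$ there is $f_\sigma:\mathcal X\to\{\pm1\}$ whose product over each line in direction $t\in H^n$ is $\sigma(t)$.*

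*Proof.* Interpolate a polynomial $A$ of total degree at most $Q-1$ with $A(t)\in\{0,1\}$ and $(-1)^{A(t)}=\sigma(t)$ on $H^n$. Let $\widetilde A(\lambda,x)$ be its homogenization to degree $Q-1$. As a polynomial in $\lambda$, $\widetilde A(\lambda,z+\lambda t)$ has degree at most $Q-1$, and its coefficient of $\lambda^{Q-1}$ is $A(t)$.

The sum $\sum_{\lambda\in\mathbb F}\lambda^j$ is $0$ for $0\le j<Q-1$ and is $1$ for $j=Q-1$. Thus $\sum_\lambda\widetilde A(\lambda,z+\lambda t)=A(t)$. Choose an $\mathbb F_2$-linear map $\phi:\mathbb F\to\mathbb F_2$ with $\phi(1)=1$, and set $f_\sigma=(-1)^{\phi(\widetilde A)}$. ∎

Let $S=Q^{-1/2}(\xi_1+\dots+\xi_Q)$ for independent uniform signs $\xi_j$. Write $\mathbb E_\pm$ for expectation conditional on $\prod_j\xi_j=\pm1$. Under either condition, any $Q-1$ signs remain independent. In particular, $\mathbb E_\pm S^2=1$ and $\mathbb E_\pm S^4\le3$.

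**Lemma 2.** *Put $I_\pm=\mathbb E_\pm[S^2\ln S^2]$. Then*

$$
\mathbb E_-|S|-\mathbb E_+|S|\ge\frac1{2Q},\qquad I_+-I_-\ge2Q^{-3/2}.
$$

*Proof.* The functional $\mathbb E_+-\mathbb E_-$ equals $2\,\mathbb E[\,\cdot\,\prod_j\xi_j]$. It annihilates polynomials of degree below $Q$ in $x=\sum_j\xi_j$. Since $4$ divides $Q$, it sends $\cos(ux)$ to $2(i\sin u)^Q=2\sin^Qu$. Rescaling $u$ gives, for a constant $c_0$,

$$
|x|=\frac2\pi\int_0^\infty\frac{1-\cos ux}{u^2}\,du,\qquad
x^2\ln x^2=c_0x^2+4\int_0^\infty\frac{\cos ux-1+\frac12u^2x^2\mathbf 1_{u\le1}}{u^3}\,du.
$$

The two differences in the lemma therefore equal

$$
\frac4{\pi\sqrt Q}\int_0^\infty\frac{\sin^Qu}{u^2}\,du
\qquad\text{and}\qquad
\frac8Q\int_0^\infty\frac{\sin^Qu}{u^3}\,du.
$$

Both integrands are nonnegative. On $|u-\pi/2|\le Q^{-1/2}$ we have $\sin^Qu\ge(1-\frac1{2Q})^Q\ge\frac12$. By convexity of $u^{-j}$, the integral with denominator $u^j$ is at least $Q^{-1/2}(2/\pi)^j$. Finally, $16/\pi^3>1/2$ and $64/\pi^3>2$. ∎

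## C Forcing the form of an optimal code

### C.1 Tests and their workload

A *block* consists of two flag qubits and a data register with a marked qubit $B$. Let $|\mathbf 0\rangle$ be the all-zero data state. For $g\in\{0,1\}$, let $|\bar g\rangle$ be the flag state on which both $Z_1$ and $X_2$ equal $(-1)^g$. A unit data vector is *flat* if its amplitudes in the $X$ basis are real and have equal absolute values.

A *test* consists of a flag observable, either $Z_1$ or $X_2$, and orthogonal data projectors $\Pi_\perp,\Pi_{y,+},\Pi_{y,-}$ that sum to the identity. We require each $\Pi_{y,+}+\Pi_{y,-}$ to be supported on a single computational value of $B$. The associated projective request reports either $\perp$, or $y$ together with the product of the data sign and the flag sign. With $O_y=\Pi_{y,+}-\Pi_{y,-}$, define the *score* and the *leak* of the test by

$$
P(\Phi)=\sum_y|\langle\Phi|O_y|\Phi\rangle|,\qquad
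\Lambda(u)=\sum_\Pi|\langle\mathbf 0|\Pi|u\rangle|.
$$

The second sum runs over all its projectors.

Fix a small $\gamma>0$ and a distribution $\nu$ on finitely many tests. Write $P_\nu=\mathbb E_\nu P$, and assume

$$
\mathbb E_\nu\Lambda(u)\le\gamma^3\|u\|\qquad\text{for all }u\perp|\mathbf 0\rangle. \tag{5}
$$

The workload $\pi_\nu$ has four parts, with the following weights divided by $\Gamma=2+\gamma+\gamma^2$.

| Weight | Request |
|---|---|
| $1$ | a random pin, defined below |
| $1$ | the parity $X_2$ |
| $\gamma^2$ | the *anchor*, which measures $X$ on every data qubit |
| $\gamma$ | a test drawn from $\nu$ |

The *reflection pin* is a uniform choice between the two binary observables $Z_1\otimes|\mathbf 0\rangle\langle\mathbf 0|\pm(I-|\mathbf 0\rangle\langle\mathbf 0|)$. When all tests are syndrome requests, we may instead use the *Pauli pin* $Z_1\otimes Z^a$ with a uniform bit string $a$.

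Let $F(\tau)$ be the weighted sum of contrasts before division by $\Gamma$, and let $F^*(\nu)$ be its maximum over all codes on the block. Put

$$
F_0(\nu)=2+\gamma^4+\gamma(1-\gamma^4)P_\nu(\mathbf 0).
$$

This is an affine function of $\nu$.

**Lemma 3.** *For $\gamma$ below an absolute constant and $\nu$ satisfying Eq. (5), the following hold.*

*(a) Every flat $\Phi$ supported on $B=1$ satisfies $F^*(\nu)\ge F_0(\nu)+\gamma^5(P_\nu(\Phi)-C\gamma)$.*

*(b) There is a flat $\Phi^*$ with $F^*(\nu)\le F_0(\nu)+\gamma^5(P_\nu(\Phi^*)+C\gamma)$.*

*(c) For this $\Phi^*$ and some optimal code $\tau^*$, every test whose $\Pi_\perp$ is the projector onto $B=0$ has contrast within $C\gamma^{9/2}$ of $\gamma^4P(\Phi^*)$.*

### C.2 Proof of Lemma 3

Write $\eta=\gamma^2$, $\kappa=P_\nu(\mathbf 0)$ and $v_g=|\bar g\rangle|\mathbf 0\rangle$. The code $(v_0,v_1)$ has $F=2+\gamma\kappa$. Take a pure optimal code $(\varphi_0,\varphi_1)$. Its mean pin contrast is then at least $1-\gamma-\gamma^2\ge3/4$.

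**The pins.** Define

$$
\mu(x)=\tfrac12\operatorname{Tr}\bigl[(Z_1\otimes|x\rangle\langle x|)(\tau_0-\tau_1)\bigr],\qquad\text{so that}\quad\|\mu\|_1\le1.
$$

The reflection pins have contrasts $|\mu(0)\pm b|$ for some $|b|\le1/2$. Their mean is $\max\{|\mu(0)|,|b|\}$, which must therefore equal $|\mu(0)|$.

The Pauli pin has mean contrast

$$
\mathbb E_a\Bigl|\sum_x\mu(x)(-1)^{a\cdot x}\Bigr|\le\|\mu\|_2\le\|\mu\|_\infty^{1/2}.
$$

Thus some $|\mu(x^*)|$ is at least $9/16$. This entry determines the sign of every sum, so the mean equals $|\mu(x^*)|$. Applying $X^{x^*}$ to both codewords only relabels syndromes, so we may assume $x^*=0$.

In either case, applying $X_1$ or $Z_2$ to both codewords preserves $F$. We use this to make $\mu(0)$ and $\operatorname{Tr}X_2(\tau_0-\tau_1)$ nonnegative, and we call the resulting code $\tau^*$. Choose global phases so that

$$
\varphi_g=a_gv_g+e_g,\qquad a_g\ge0,\quad e_g\perp v_g,\qquad
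\beta^2:=\tfrac12(\|e_0\|^2+\|e_1\|^2).
$$

The operator $(-1)^g(Z_1\otimes|\mathbf 0\rangle\langle\mathbf 0|+X_2)$ has eigenvalue $2$ on $v_g$, and its other eigenvalues are at most $1$. The first two parts of $F$ therefore total at most $2-\beta^2$.

**The anchor.** Let $|\bar g\rangle u_g$ be the component of $e_g$ with flag state $\bar g$. Then $u_g\perp|\mathbf 0\rangle$. Let $\Phi^*$ be a flat vector whose signs agree with the real parts of the $X$-basis coordinates of $u_0-u_1$. Set

$$
\ell=\tfrac12\operatorname{Re}\langle\Phi^*|u_0-u_1\rangle,\qquad
e_g'=e_g-(-1)^g\ell\,|\bar g\rangle\Phi^*,\qquad
\rho^2=\tfrac12(\|e'_0\|^2+\|e_1'\|^2).
$$

Expanding the squares gives $\beta^2=\ell^2+\rho^2$.

The density matrix of $\varphi_g$ is within $4\|e_g\|^2$ of $v_gv_g^\dagger+v_ge_g^\dagger+e_gv_g^\dagger$ in trace norm. Both $v_g$ give uniform anchor reports. By the choice of $\Phi^*$, the cross terms give contrast exactly $2\ell$. Hence

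$$
|c_{\rm anchor}-2\ell|\le4\beta^2. \tag{6}
$$

**The tests.** Compare $\varphi_g\varphi_g^\dagger$ with

$$
|\bar g\rangle\langle\bar g|\otimes\bigl((1-\beta^2)|\mathbf 0\rangle\langle\mathbf 0|+\ell^2|\Phi^*\rangle\langle\Phi^*|\bigr).
$$

There are three discrepancies.

1. The coefficient of $v_gv_g^\dagger$ differs by $\frac12\bigl|\|e_0\|^2-\|e_1\|^2\bigr|\le2\beta\rho$. This changes a contrast by at most $2\beta\rho$.
2. Replacing $e_g$ by $e_g-e'_g$ changes $e_ge_g^\dagger$ by at most $(\|e_g\|+\ell)\|e_g'\|$ in trace norm. This changes a contrast by at most $2\beta\rho$.
3. A test request commutes with $Z_1$ and $X_2$, so its cross terms involve only $u_g$. They contribute at most $\Lambda(u_0)+\Lambda(u_1)$.

Consequently every test satisfies

$$
\Bigl|c_{\rm test}-\sum_y\bigl|(1-\beta^2)\langle\mathbf 0|O_y|\mathbf 0\rangle+\ell^2\langle\Phi^*|O_y|\Phi^*\rangle\bigr|\Bigr|
\le4\beta\rho+\Lambda(u_0)+\Lambda(u_1). \tag{7}
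$$

The derivations of Eqs. (6) and (7) did not use optimality.

**Part (a).** Use the codewords $|\bar g\rangle\bigl(\sqrt{1-\eta^2}\,|\mathbf 0\rangle+(-1)^g\eta\Phi\bigr)$. Their associated flat vector is $\Phi$, with $\beta=\ell=\eta$ and $\rho=0$. The first two parts of $F$ total $2-\eta^2$. Each $y$ determines $B$, so at most one term inside each absolute value in Eq. (7) is nonzero. Equations (5)–(7) give

$$
F\ge2-\eta^2+\eta(2\eta-4\eta^2)+\gamma\bigl[(1-\eta^2)\kappa+\eta^2P_\nu(\Phi)-2\gamma^3\eta\bigr],
$$

which is (a).

**Part (b).** For $\tau^*$, the same equations give

$$
F^*\le2-\beta^2+2\eta\ell+4\eta\beta^2+\gamma\bigl[(1-\beta^2)\kappa+\ell^2P_\nu(\Phi^*)+4\beta\rho+2\gamma^3\beta\bigr].
$$

Since $F^*\ge2+\gamma\kappa$ and $\ell,\rho\le\beta$, this forces $\beta\le3\eta$ for small $\gamma$. Put $\delta^2=\rho^2+(\ell-\eta)^2$. Then $-\beta^2+2\eta\ell=\eta^2-\delta^2$. Both $|\beta^2-\eta^2|$ and $|\ell^2-\eta^2|$ are at most $4\eta\delta$, and $\beta\rho\le3\eta\delta$. Therefore

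$$
F^*-F_0-\gamma^5P_\nu(\Phi^*)\le-\delta^2+20\gamma^3\delta+C\gamma^6\le-\tfrac12\delta^2+C\gamma^6. \tag{8}
$$

This proves (b).

**Part (c).** Part (a) implies $F^*\ge F_0-C\gamma^6$. Since scores are at most $1$, Eq. (8) yields $\delta\le C\gamma^{5/2}$. For the stated tests, $\Lambda(u_g)=0$ and $\langle\mathbf 0|O_y|\mathbf 0\rangle=0$. By Eq. (7), the error in (c) is at most $16\eta\delta\le C\gamma^{9/2}$. ∎

### C.3 Several blocks

Both lower bounds use $J$ disjoint blocks, each of at most $k$ qubits. A request first chooses a block uniformly. The mean contrast of any code, of any depth, is then the average of the mean contrasts of its reduced codes. Conversely, any choice of block codes can be combined into a depth-$k$ code by tensor product.

## D The lower bound for general detectors

We construct a workload that has an exact optimum aligned with every sign table $\sigma$. A small tilt of the workload then favors one table.

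### D.1 Tests of line parities

Take $H\subseteq\mathbb F$ of size $\lceil Q/n\rceil$, so that Lemma 1 applies, and put $q=|H|^n$. The data register consists of $B$, a qubit $R$ and a position register indexed by $\mathcal X$. A block therefore has $(n+1)w+4$ qubits. In this appendix, labels of $R$ and of positions refer to the $X$ basis.

The $B=1$ component of a flat vector has the form

$$
(2|\mathcal X|)^{-1/2}\sum_{x\in\mathcal X}\bigl(\alpha_0(x)|0,x\rangle+\alpha_1(x)|1,x\rangle\bigr),\qquad \alpha_0(x),\alpha_1(x)\in\{0,\pm1\}.
$$

The choice $\alpha_0=\alpha_1=1$ is itself a flat vector supported on $B=1$.

Let $W\subseteq\mathcal X$ be an $\mathbb F_2$-subspace of size $Q$ or $2Q$. Fix coset representatives $x$, and label the characters of $W$ as $\chi_v$ with $v\in W$. A mask $\xi\in\{\pm1\}^W$ defines an orthogonal map

$$
(U_\xi\alpha)(x+v)=|W|^{-1/2}\sum_{u\in W}\chi_v(u)\,\xi(u)\,\alpha(x+u).
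$$

The test $(W,\xi)$ uses flag $Z_1$ and reports $\perp$ on $B=0$. On $B=1$, its projectors are obtained by applying $U_\xi$ to the branch $R=0$, then measuring the position $y$ and measuring $R$ in the basis $|0\rangle\pm|1\rangle$. Its leak vanishes on vectors orthogonal to $|\mathbf 0\rangle$. Its score is

$$
\mathbb E_y\,|(U_\xi\alpha_0)(y)|\,|\alpha_1(y)|,\qquad y\text{ uniform in }\mathcal X.
$$

For $s=\pm1$, let $(W,s)$ denote this test with a uniformly random mask of product $-s$. Write $P_{W,s}$ for its mean score. Let $p_W(y)\in\{0,\pm1\}$ be the product of $\alpha_0$ over $y+W$. For sums of $|W|$ signs, put

$$
a_{|W|}=\mathbb E|S|\ge2^{-1/2},\qquad
b_{|W|}=\tfrac12(\mathbb E_-|S|-\mathbb E_+|S|)\ge\frac1{4|W|}.
$$

The first inequality is Khintchine's, with the constant of Szarek (1976). The second is Lemma 2.

Every character has product $1$ over $W$. If $p_W(y)\ne0$, the mean of $|(U_\xi\alpha_0)(y)|$ is therefore $a_{|W|}+s\,b_{|W|}p_W(y)$. If $p_W(y)=0$, the surviving signs are independent, so the mean is at most $a_{|W|}$ and does not depend on $s$. Thus

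$$
P_{W,s}\le\mathbb E_y|\alpha_1|\bigl(a_{|W|}+s\,b_{|W|}p_W\bigr),\qquad
P_{W,+}-P_{W,-}=2b_{|W|}\,\mathbb E_y|\alpha_1|p_W. \tag{9}
$$

The first relation is an equality when $\alpha_0$ has no zeros.

### D.2 A workload with many optima

Draw $t\in H^n$ uniformly. The distribution $\nu_0$ makes one of two choices with equal probability:

- a *line test* $(W_t,s)$ with a uniform sign $s$;
- a *pair test* $(W',+)$, where $W'=W_t+\{0,(0,z)\}$ for a uniform nonzero $z\in\mathbb F^n$.

Use the reflection pin and $\gamma=c/Q^2$, with $c$ small. For any code, let $\Delta_t(\tau)$ be the mean contrast of $(W_t,+)$ minus that of $(W_t,-)$.

Let $\tau^*$ and $\Phi^*$ be given by Lemma 3, and let $\alpha_0,\alpha_1$ now describe $\Phi^*$. Comparing part (b) with part (a) for $\alpha_0=\alpha_1=1$ gives

$$
P_{\nu_0}(\Phi^*)\ge\tfrac12a_Q+\tfrac12(a_{2Q}+b_{2Q})-C\gamma.
$$

By Eq. (9), the line tests have mean score at most $a_Q$. The pair tests must therefore satisfy

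$$
a_{2Q}\bigl(1-\mathbb E|\alpha_1|\bigr)+b_{2Q}\bigl(1-\mathbb E|\alpha_1|p_{W'}\bigr)\le C\gamma.
$$

Both terms are nonnegative. Hence $\mathbb E|\alpha_1|\ge1-C\gamma$ and $\mathbb E\,p_{W'}\ge1-CQ\gamma\ge1/2$.

Write $\bar p_t=\mathbb E_y\,p_{W_t}(y)$. A random coset of $W'$ is a uniform pair of distinct lines in direction $t$. For fixed $t$, it follows that

$$
\mathbb E\,p_{W'}=\frac{Q^n\bar p_t^{\,2}-\mathbb E_y\,p_{W_t}^2}{Q^n-1}\le2\bar p_t^{\,2}.
$$

So $\mathbb E_t|\bar p_t|\ge1/4$, and Eq. (9) gives $\mathbb E_t|P_{W_t,+}-P_{W_t,-}|\ge1/(16Q)$. By Lemma 3(c),

$$
\mathbb E_t|\Delta_t(\tau^*)|\ge\gamma^4\Bigl(\frac1{16Q}-C\sqrt\gamma\Bigr)\ge\Delta_*:=\frac{\gamma^4}{32Q}. \tag{10}
$$

Next consider the unitary that multiplies $|B{=}1,R{=}0,x\rangle$ by $f_\sigma(x)$ and acts as the identity on the orthogonal complement of these vectors. It commutes with the pins and with $X_2$, and it permutes the anchor outcomes.

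The contrast of a test is a sum of one $\perp$ term and one term per coset. Applying the unitary to both codewords leaves the $\perp$ term unchanged. In the term for $x+W$, it replaces $\xi$ by $\xi f_\sigma(x+\cdot)$. This multiplies the mask product by $\sigma(t)$ in a line test and by $1$ in a pair test.

The unitary therefore preserves $F$ under $\nu_0$ and sends $\Delta_t$ to $\sigma(t)\Delta_t$. Since $\sigma$ is arbitrary, Eq. (10) shows:

$$
\text{for every }\sigma,\text{ some code optimal for }\pi_{\nu_0}\text{ has }\ \mathbb E_t\,\sigma(t)\Delta_t\ge\Delta_*. \tag{11}
$$

### D.3 Testing and risk

Use $J$ blocks and independent uniform signs $\sigma_{jt}$, for $j\le J$ and $t\in H^n$. Tilt the line tests in block $j$ so that $s$ has probability $(1+\theta s\sigma_{jt})/2$, where $\theta\le1/2$. A code with reduced codes $\tau^j$ has mean contrast

$$
\frac1\Gamma\,\mathbb E_jF(\tau^j)+\frac{\gamma\theta}{4\Gamma}\,\mathbb E_{j,t}\,\sigma_{jt}\Delta_t(\tau^j),
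$$

where $F$ refers to $\nu_0$. By Eq. (11), the oracle attains at least $F^*/\Gamma+\gamma\theta\Delta_*/(4\Gamma)$.

Flipping one sign changes the law of one request by KL divergence at most $2\theta^2/(Jq)$. Pinsker's inequality and convexity of total variation give

$$
\mathbb E\bigl|\mathbb E[\sigma_{jt}\mid\text{sample}]\bigr|\le\theta\sqrt{m/(Jq)}.
$$

Since $|\Delta_t|\le1$, every learner has expected mean contrast at most

$$
\frac{F^*}\Gamma+\frac{\gamma\theta^2}{4\Gamma}\sqrt{\frac m{Jq}}.
$$

Choose $\theta=\frac12\Delta_*\min\{1,\sqrt{Jq/m}\}$. Then Eq. (1) gives

$$
\mathfrak M_m\ge\frac{D\gamma\theta\Delta_*}{16\Gamma}\ge cD\,Q^{-20}\min\bigl\{1,\sqrt{Jq/m}\bigr\}. \tag{12}
$$

Finally, set $n=\lfloor(r-4)/w\rfloor-1$ and $J=\lfloor d/r\rfloor\ge d/(2r)$. Blocks have at most $r\le k$ qubits, so each request has at most $2^r\le L$ outcomes. Moreover,

$$
\log_2q\ge nw-n\log_2n\ge r-4-2w-(r/w)\log_2r.
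$$

Taking $w=\lceil\sqrt{r\log_2r}\rceil$ in Eq. (12) proves Eq. (3). Taking $w=\lceil(2/a)\log_2r\rceil$ proves Eq. (4). ∎

## E The lower bound for syndrome detectors

### E.1 Amplifying a line parity

A *sign vector* is a unit vector whose computational-basis amplitudes are real and have equal absolute values. A *CSS basis* is the real joint eigenbasis of a maximal commuting family of $X$- and $Z$-type Paulis.

**Lemma 4.** *For $n\ge7$ there are CSS bases $\mathcal B_t$, $t\in\{0,1\}^n$, on $p=O(n^4\log n)$ qubits with the following property. For every $\sigma:\{0,1\}^n\to\{\pm1\}$ there is a random pair of sign vectors $\alpha_0,\alpha_1$ whose coordinates in $\mathcal B_t$ satisfy*

$$
\begin{aligned}
\mathbb E\,\tfrac12\sum_{b\in\mathcal B_t}|\alpha_0(b)^2-\alpha_1(b)^2|&\ge0.99&&\text{if }\sigma(t)=+1,\\
\mathbb E\sum_{b\in\mathcal B_t}|\alpha_0(b)\,\alpha_1(b)|&\ge0.49&&\text{if }\sigma(t)=-1.
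\end{aligned} \tag{13}
$$

*Proof.* Choose a power of two $Q$ with $n<Q\le2n$, and apply Lemma 1 with $H=\{0,1\}$. For $\xi:\mathbb F\to\{\pm1\}$ of product $1$, define

$$
\psi_\xi=|\mathcal X|^{-1/2}\sum_{\lambda,x}\xi(\lambda)f_\sigma(\lambda,x)|\lambda,x\rangle.
$$

The vectors $Q^{-1/2}\sum_\lambda\chi(\lambda)|\lambda,z+\lambda t\rangle$, indexed by additive characters $\chi$ and by $z\in\mathbb F^n$, form a CSS basis. Its checks are $X^u$ for $u\in W_t$ and $Z^v$ for $v\in W_t^\perp$. Fix one of these basis vectors and take $\xi$ uniform. Its overlap with $\psi_\xi$ is $|\mathcal X|^{-1/2}S$, where the signs in $S$ are uniform subject to having product $\sigma(t)$.

Now take $N=C_1Q^3$ copies with independent masks, for a large constant $C_1$. Put $M=|\mathcal X|^N$. A fixed joint outcome $y$ has probability $Y/M$, where $Y=\prod_{i\le N}S_i^2$ and $\mathbb EY=1$.

Under the size-biased law $\mathbb P^*(\cdot)=\mathbb E[Y\mathbf 1_{(\cdot)}]$, the variable $\ln Y$ is a sum of $N$ independent terms. Each has mean $I_{\sigma(t)}$ and variance at most $\mathbb E[S^2\ln^2S^2]\le1+\mathbb ES^4\le4$. Put $\omega=N(I_+-I_-)/4$. Lemma 2 and Chebyshev's inequality give $\omega\ge C_1$ and

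$$
\mathbb P^*\bigl(|\ln Y-NI_{\sigma(t)}|\ge\omega\bigr)\le16/C_1. \tag{14}
$$

Let $K$ be the least power of two with $\ln K\ge N(I_++I_-)/2$. Jensen's inequality gives $0\le I_\pm\le\ln3$, so $\log K=O(N)$. Draw $2K$ independent $N$-copy states $\psi^{g,j}$, for $g\in\{0,1\}$ and $j\le K$. Let $Y_{g,j}$ be their variables $Y$ at the outcome $y$, and put $A_g(y)=K^{-1}\sum_jY_{g,j}$.

*Case $\sigma(t)=+1$.* Set $T=Ke^\omega/2$, so that $\ln T\le NI_+-\omega$. Bound $\min\{A_0,A_1\}$ by $A_0$ when all $Y_{0,j}\le T$, and by $A_1$ otherwise. Independence, Markov's inequality and Eq. (14) give

$$
\mathbb E\min\{A_0,A_1\}\le\mathbb P^*(Y\le T)+K/T\le16/C_1+2e^{-\omega}\le0.01.
$$

*Case $\sigma(t)=-1$.* Set $T=Ke^{-\omega}$, so that $\ln T\ge NI_-+\omega$. Split $Y$ at $T$. The lower part has variance at most $T$, so

$$
\mathbb E|A_g-1|\le\sqrt{T/K}+2\,\mathbb P^*(Y>T)\le e^{-\omega/2}+32/C_1\le0.02.
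$$

It follows that $\mathbb E\min\{A_0,A_1\}\ge0.98$.

With independent uniform signs $\epsilon_{g,j}$, define

$$
\alpha_g=K^{-1/2}\sum_j\epsilon_{g,j}|j\rangle\otimes\psi^{g,j}.
$$

These are sign vectors on $\log_2(KM)=O(n^4\log n)$ qubits. Let $\mathcal B_t$ measure the index register in the $X$ basis, with outcome $\zeta$, and measure each copy as above.

The marginal probability of $y$ is $A_g(y)/M$. Discarding $\zeta$ cannot increase total variation, so the first case proves the first line of Eq. (13).

For the second line, $\alpha_g(\zeta,y)$ is a randomly signed sum whose squared coefficients total $A_g(y)/(KM)$. Khintchine's inequality, $\mathbb E|\sum_j\epsilon_jx_j|\ge\|x\|_2/\sqrt2$ (Szarek, 1976), gives

$$
\mathbb E_\epsilon|\alpha_0(\zeta,y)\,\alpha_1(\zeta,y)|\ge\frac{\min\{A_0(y),A_1(y)\}}{2KM}.
$$

Sum over $\zeta$ and $y$, and use the second case. ∎

### E.2 Two competing syndrome requests

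Fix a small absolute constant $\gamma$, and put $p_0=\lceil6\log_2(1/\gamma)\rceil$. The data register has four parts:

- a register $x$, consisting of a qubit $R$ and the $p$ qubits of Lemma 4;
- a register $x'$ of $p_0$ qubits;
- a register $z$ of $p_1=p+1+p_0$ qubits;
- the marked qubit $B$.

For a binary linear map $A:\mathbb F_2^{p+1}\to\mathbb F_2^{p_0}$, let $V_A$ be the CNOT circuit $|x,x'\rangle\mapsto|x,x'+Ax\rangle$.

The test $(t,s,A)$ is the following measurement conjugated by $V_A$. Its outcome $y$ records $\mathcal B_t$ on the $p$ qubits and the computational values of $x'$, $z$ and $B$. For $s=+1$, its data sign is $Z_R$ and its flag is $Z_1$. For $s=-1$, they are $X_R$ and $X_2$. We take $\Pi_\perp=0$.

The final check is thus $Z_1Z_R$ or $X_2X_R$. CNOT circuits preserve $X$-type and $Z$-type, so every test is a CSS syndrome request. With the Pauli pin, the entire menu is CSS. We need three facts.

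**The leak is small.** Let $\Pi_A$ project onto the basis states with $x'=Ax$, $z=0$ and $B=0$. It fixes $|\mathbf 0\rangle$ and commutes with the test projectors. Cauchy–Schwarz therefore gives $\Lambda(u)\le\|\Pi_Au\|$. For uniform $A$, each nonzero basis state lies in the range of $\Pi_A$ with probability at most $2^{-p_0}\le\gamma^6$. So Eq. (5) holds whenever $A$ is uniform and independent of $(t,s)$.

**The two requests compete.** Conditional on $y$, the qubit $R$ has $|\langle Z\rangle|+|\langle X\rangle|\le\sqrt2$. Hence every unit vector $\Phi$ satisfies

$$
\tfrac12\bigl(P_{t,+,A}(\Phi)+P_{t,-,A}(\Phi)\bigr)\le2^{-1/2}<0.71. \tag{15}
$$

**A code that knows $\sigma$ does better.** Put $\Psi=(|0\rangle\alpha_0+|1\rangle\alpha_1)/\sqrt2$. Write the sign vector $\Psi\otimes|+\rangle^{\otimes p_0}$ as $2^{-p_1/2}\sum_vf(v)|v\rangle$, where $v=(x,x')$. Define

$$
\Phi=2^{-p_1}\sum_{v,z}f(v)(-1)^{v\cdot z}|v,z\rangle\otimes|1\rangle_B.
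$$

The Hadamard transform of the $(v,z)$ part has amplitude $2^{-p_1}f(b)(-1)^{a\cdot b}$ at $(a,b)$. Thus $\Phi$ is flat and supported on $B=1$.

Conditional on $z$, the state is $\Psi\otimes|+\rangle^{\otimes p_0}$ up to a $Z$-type Pauli operator. Such an operator only relabels syndromes, and $V_A$ fixes $\Psi\otimes|+\rangle^{\otimes p_0}$. The scores of $\Phi$ for $s=+1$ and $s=-1$ are therefore exactly the two sums in Eq. (13).

### E.3 Testing and risk

Choose $n=\Theta((k/\log k)^{1/4})$ so that a block has at most $k$ qubits. Use $J=\lfloor d/k\rfloor$ blocks with independent uniform tables $\sigma_j$. In block $j$, let $\nu_j$ draw $t$ and $A$ uniformly and set $s=\sigma_j(t)$.

Average Eq. (13) over the tables and apply Lemma 3(a). The expected mean contrast of the depth-$k$ oracle is at least

$$
\Gamma^{-1}\bigl[\mathbb EF_0(\nu_j)+\gamma^5(0.74-C\gamma)\bigr].
$$

A sample of $m$ requests reveals at most $m$ of the $J2^n$ table entries, and the others remain uniform. Let $\bar\nu_j$ be the posterior mean of $\nu_j$. It still satisfies Eq. (5). Given the sample, the expected mean contrast of any code on block $j$ is at most $F^*(\bar\nu_j)/\Gamma$.

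Apply Lemma 3(b), using Eq. (15) on unrevealed entries and the bound $1$ on revealed ones. Since $F_0$ is affine, $\mathbb EF_0(\bar\nu_j)=\mathbb EF_0(\nu_j)$. Every learner therefore has expected mean contrast at most

$$
\Gamma^{-1}\Bigl[\mathbb EF_0(\nu_j)+\gamma^5\Bigl(0.71+\frac m{J2^n}+C\gamma\Bigr)\Bigr].
$$

Fix $\gamma$ so that $C\gamma\le0.005$, and let $m\le J2^n/100$. The two bounds differ by at least $\gamma^5/300$. By Eq. (1), the Bayes excess, and hence the minimax excess, is at least $D\gamma^5/600$. Since $J\ge d/(2k)$, this proves Theorem 2. ∎
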